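# Optimal Gaussianification of fermionic states: Copy complexity and a sharp central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every state $\rho$ of $n$ fermionic modes shares its correlation matrix with exactly one free-fermionic state, its Gaussianification $G(\rho)$. The map $G$ is nonlinear, so no device can apply it to a single copy. How many copies of an unknown $\rho$ does it take to prepare $M$ copies of $G(\rho)$? We show that a random network of beam splitters reaches purified distance $\varepsilon$ with $O(nM/\varepsilon)$ copies, for every pure or mixed input. We then prove that no quantum channel does better, up to a constant factor, whenever $M\ge n$ or $\varepsilon$ is a small constant. The optimal conversion rate is therefore $\Theta(\varepsilon/n)$, and exact Gaussianification is impossible from finitely many copies. Our analysis also shows that the worst-case trace-distance error in the fermionic central limit theorem with $N$ copies is $\Theta(n/N)$, improving the earlier bound $O(n^{12}/N)$.

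## I. Introduction

Free-fermionic states, also called fermionic Gaussian states, are the usual reference point for interacting fermions. An arbitrary state $\rho$ is compared with its *Gaussianification* $G(\rho)$, the free-fermionic state with the same correlation matrix $\Gamma(\rho)$. This is the closest free-fermionic state in relative entropy [2,3]. It is also the state that the tomography algorithm of Bittel, Mele, Eisert and Leone [1] learns when its input is not Gaussian.

Ref. [1] proves $\|\sigma-\sigma'\|_1\le\frac12\|\Gamma(\sigma)-\Gamma(\sigma')\|_1$ for free-fermionic states, and $\|\Gamma(\rho)-\Gamma(\rho')\|_\infty\le\|\rho-\rho'\|_1$ for all states. On $n$ modes, these combine to give
$$\|G(\rho)-G(\rho')\|_1\le n\,\|\rho-\rho'\|_1 .\tag{1}$$
Data processing would give exactly this inequality if some channel mapped $\rho^{\otimes n}$ to $G(\rho)$. Wick's theorem points the same way, since it makes $G(\rho)$ a polynomial of degree $n$ in $\rho$. For states diagonal in a known occupation basis, such a channel exists: keep mode $i$ of copy $i$. We therefore ask: *Is Gaussianification a physical operation that costs about $n$ input copies per output copy, even when nothing is known about the state?*

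The answer is yes at any fixed accuracy. Mixing $N$ copies by a random rotation and keeping $M$ of them produces $G(\rho)^{\otimes M}$ with total error $O(nM/N)$. In particular, $O(n)$ copies suffice to prepare $G(\rho)$, whereas learning a free-fermionic state takes order $n^2$ copies [4].

The answer is no at vanishing error. For $M\ge n$, every channel has an error of order $nM/N$ on some input, although diagonal states can be converted exactly.

Section II fixes notation. Sections III and IV present the protocols and the lower bounds, and Sections V and VI discuss earlier work and open questions. Complete proofs are in the Supplemental material.

## II. Preliminaries

Let $a_1,\dots,a_n$ be annihilation operators, with Majorana operators $\gamma_{2j-1}=a_j+a_j^\dagger$ and $\gamma_{2j}=-\mathrm i(a_j-a_j^\dagger)$. The correlation matrix is $\Gamma(\rho)_{jk}=-\frac{\mathrm i}{2}\operatorname{Tr}([\gamma_j,\gamma_k]\rho)$.

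Input states are assumed *even*, meaning that they commute with parity. This loses nothing, because applying the parity operator with probability $1/2$ makes a state even and preserves $\Gamma$. After a Bogoliubov transformation, $\rho$ satisfies
$$\langle a_i^\dagger a_j\rangle=\nu_i\delta_{ij},\qquad\langle a_ia_j\rangle=0,\qquad0\le\nu_i\le\tfrac12 .\tag{2}$$
In these modes, $G(\rho)=\sigma_\nu:=\bigotimes_i\operatorname{diag}(1-\nu_i,\nu_i)$.

We use the purified distance $P=\sqrt{1-\mathcal F}$, where $\mathcal F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. It is a metric, contracts under channels, and satisfies $\frac12\|\rho-\sigma\|_1\le P(\rho,\sigma)$. For $0\le\Theta\le I$, monotonicity of the fidelity gives
$$\big|\sqrt{\operatorname{Tr}\Theta\rho}-\sqrt{\operatorname{Tr}\Theta\sigma}\big|\le\sqrt2\,P(\rho,\sigma).\tag{3}$$
The letters $c,C$ denote positive universal constants that may change between occurrences.

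**Problem 1 (Gaussianification).** *Find the least number $N=N^*(n,M,\varepsilon)$ for which some channel $\Phi$ satisfies*
$$P\big(\Phi(\rho^{\otimes N}),\,G(\rho)^{\otimes M}\big)\le\varepsilon$$
*for every even $n$-mode state $\rho$.*

## III. Gaussianification protocols

Write $a_{i\alpha}$ for mode $i$ of copy $\alpha$. For a real $N\times M$ matrix $U$ with $U^TU=I$, let $\Phi_U$ be the channel that keeps only the modes
$$\sum_{\alpha=1}^NU_{\alpha\beta}\,a_{i\alpha},\qquad i\in[n],\ \beta\in[M].$$
It can be built from $O(nNM)$ two-mode beam splitters. Since $U$ is real and acts only on the copy index, the definition is unchanged by a Bogoliubov transformation of the $n$ modes.

**A linear conversion rate.** Our protocol draws $U$ from the Haar measure, applies $\Phi_U$, and forgets $U$.

**Theorem 1 (Gaussianification by a random network).** *For all $n$, all $N\ge M$ and every even $n$-mode state $\rho$,*
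$$P\big(\mathbb E_U\Phi_U(\rho^{\otimes N}),\,G(\rho)^{\otimes M}\big)\le C\,\frac{nM}{N}.$$
*Hence $N^*(n,M,\varepsilon)=O(nM/\varepsilon)$.*

The proof, in Section C, expands the output around $G(\rho)^{\otimes M}$. With $\delta=nM/N$, the quartic term has size $O(\delta)$ in a norm adapted to the fidelity. All higher terms together have trace norm $O(\delta^2)$. The main difficulty is uniformity in $\rho$: the natural norms contain inverse powers of the occupations $\nu_i$, which may be arbitrarily small.

**The sharp central limit theorem.** For $M=1$ and $U=(1,\dots,1)^T/\sqrt N$, the output is the $N$-fold fermionic convolution $\rho^{\boxplus N}$. No randomness is needed in this case.

**Theorem 2 (Fermionic Berry–Esseen bound).** *Every even $n$-mode state satisfies*
$$\tfrac12\|\rho^{\boxplus N}-G(\rho)\|_1\le P\big(\rho^{\boxplus N},G(\rho)\big)\le C\,\frac nN .$$
*For all $N\ge n\ge2$, some state has $\|\rho^{\boxplus N}-G(\rho)\|_1\ge n/(20N)$.*

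Running $M$ separate convolutions gives only $N^*=O(nM^{3/2}/\varepsilon)$. The random network improves this to a cost linear in $M$.

**Continuity of Gaussianification.** The linear rate yields a counterpart of Eq. (1) for the fidelity:
$$P\big(G(\rho),G(\rho')\big)\le C\sqrt n\,P(\rho,\rho').$$
Indeed, if the left side equals $x>0$, take $M=\lceil x^{-2}\rceil$ and $\varepsilon=1/4$. The two targets are then at distance at least $\sqrt{1-1/e}>3/4$. Therefore $1/4\le P(\rho^{\otimes N},\rho'^{\otimes N})\le\sqrt N\,P(\rho,\rho')$ with $N=O(n/x^2)$.

## IV. Lower bounds for arbitrary channels

A general channel may use non-Gaussian gates and collective measurements. The next theorem limits what these can gain.

**Theorem 3 (Copies required for Gaussianification).** *For $n\ge3$, $M\ge1$ and $0<\varepsilon\le1/300$,*
$$N^*(n,M,\varepsilon)\ge c\left(nM+\frac{M\sqrt{n\min\{n,M\}}}{\varepsilon}\right).$$

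In this range of $n$ and $\varepsilon$, Theorems 1 and 3 give
$$N^*(n,M,\varepsilon)=\Theta(nM/\varepsilon)\qquad\text{for all }M\ge n,$$
with universal constants. They also match for every $M$ when either $\varepsilon$ or $n$ is fixed. Letting $\varepsilon\to0$ shows that even one exact copy of $G(\rho)$ cannot be prepared.

The hard inputs are the vacuum with probability $1-\lambda$ and an unknown pure Gaussian state otherwise. The idea is that a channel cannot transmit the pairing amplitudes $\langle a_ia_j\rangle$ of the rare component without also transmitting their quantum fluctuations. This adds about $\lambda M/N$ excitations to each of about $n^2$ collective pair modes, where the target has only $\lambda^2$. Taking $\lambda$ to be a small multiple of $M/N$ exposes the excess. Section D proves this for all channels.

## V. Related works

The fermionic central limit theorem is due to Hudson [5]. Krumnow, Zimborás and Eisert extended it to several Fourier modes [6]. Quantitative versions were given by Lyu and Bu [2] and by Coffman, Smith and Gao [3]. The latter state the trace-distance bound $O(n^{12}/N)$ and ask for the optimal dependence on $n$. Theorem 2 answers that question for the trace distance. Bosonic rates with state-dependent constants appear in Refs. [7,8].

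On diagonal states, convolution reduces to the classical uniform recombination model. Caputo, Labbé and Lacoin [9] obtained the rate $n/N$ there for unbiased marginals, and discuss the extension to marginals bounded away from $0$ and $1$. Our tightness example in Theorem 2 is theirs. Their upper bound uses a representation as a mixture of product measures, which general fermionic states lack.

The use of a random rotation follows the classical fact that $M$ coordinates of a random point on an $N$-dimensional sphere are $O(M/N)$-close to Gaussian [10]. Fermionic de Finetti theorems [11] approximate marginals of invariant states by mixtures of Gaussian tensor powers, whereas Theorem 1 identifies a single power. We know of no earlier treatment of Problem 1.

Our moment estimates belong to a line of bounds on fermionic reduced density matrices by Yang, Bell, Christiansen and Visconti [12–15]. The anticommutator step in Lemma 2 comes from this literature. We need factorial dependence on the degree and weights adapted to $G(\rho)$, and prove these versions below. The lower bound combines the van Trees method [16] with the right logarithmic derivative of Yuen and Lax [17]. Its mechanism is related to quantum amplifier noise [18] and to the obstruction to coherence distillation [19].

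## VI. Discussion and open questions

The factor $n$ in Eq. (1) has an operational counterpart: at fixed accuracy, each copy of $G(\rho)$ costs $\Theta(n)$ copies of $\rho$. For $M\ge n$, passive Gaussian operations are optimal in all three parameters at once.

When $M\ll n$ and $\varepsilon$ is small, our bounds can differ by a factor of up to $\sqrt{n/M}$. A non-Gaussian protocol might do better there. If Problem 1 is posed in trace distance, our proofs still give $\Theta(nM)$ at small constant error, but they do not settle the dependence on $\varepsilon$. We also do not know whether the relative entropy between $\rho^{\boxplus N}$ and $G(\rho)$ is always $O(n^2/N^2)$ for $N\ge n$.

---

# Supplemental material

## A. Preliminaries

### 1. Characteristic functions

We use the normal-ordered Grassmann calculus of Ref. [20] on $n'$ modes. For $I\subseteq[n']$, let $a_I$ be the ordered product of the $a_i$ with $i\in I$, and let $a_I^\dagger$ be its adjoint. For numbers $w_i$, put $w_I=\prod_{i\in I}w_i$.

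Let $\xi_i^\pm$ be Grassmann generators that anticommute with all creation and annihilation operators. For an even operator $X$, define
$$E(\xi)=e^{\sum_i\xi_i^+a_i^\dagger}e^{\sum_i\xi_i^-a_i},\qquad\chi_X=\operatorname{Tr}[XE(\xi)]=\sum_{I,J}\pm\,\xi_I^+\xi_J^-\operatorname{Tr}(Xa_I^\dagger a_J).$$
The generators are moved to the left before the trace is taken. The map $X\mapsto\chi_X$ is a linear bijection onto the even Grassmann polynomials. It turns tensor products into products, and discarding a mode sets that mode's generators to zero. In particular,
$$\chi_{\sigma_\nu}=e^{-\sum_i\nu_i\xi_i^+\xi_i^-},\qquad\chi_{\Phi_U(\rho^{\otimes N})}=\prod_{\alpha=1}^N\chi_\rho(u_\alpha\cdot\xi).\tag{S1}$$
Here $u_\alpha\in\mathbb R^M$ are the rows of $U$, and $(u\cdot\xi)^\pm_i=\sum_\beta u_\beta\xi^\pm_{i\beta}$.

For an even polynomial $\Omega=\sum\Omega_{IJ}\xi_I^+\xi_J^-$, let $[\Omega]_\nu$ be the operator with characteristic function $\Omega\chi_{\sigma_\nu}$. For positive weights $w$, define
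$$|\Omega|^2=\sum_{I,J}|\Omega_{IJ}|^2,\qquad\|\Omega\|_{+,w}^2=\sum_{I,J}\frac{|\Omega_{IJ}|^2}{w_I},\qquad\|\Omega\|_{-,w}^2=\sum_{I,J}\frac{|\Omega_{IJ}|^2}{w_J}.$$
On several copies, the weights never depend on the copy index. Each weighted norm then becomes $|\cdot|$ after a rescaling of the generators, and this rescaling commutes with $\xi\mapsto u\cdot\xi$. Polynomials of a stated degree are always homogeneous.

### 2. From coefficients to trace norms

**Lemma 1 (Trace-norm bounds).**

*(a) If $0<\nu_i\le3/4$ and $\Omega$ has degree $2m$, then every operator $H$ satisfies*
$$|\operatorname{Tr}(H[\Omega]_\nu)|\le4^m\|\Omega\|_{+,\nu}\sqrt{\operatorname{Tr}\sigma_\nu HH^\dagger}.$$
*The same holds with $\|\Omega\|_{-,\nu}$ and $H^\dagger H$.*

*(b) Let $0<\nu_i\le1/2$, and let $\Omega_+,\Omega_-$ have even degrees with sum $2m\le2n'$. For $t=m/(4n')$,*
$$\big\|[\Omega_+\Omega_-]_\nu\big\|_1\le14^m\|\Omega_+\|_{+,\nu+t}\|\Omega_-\|_{-,\nu+t}.$$

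*Proof.* (a) Expand
$$E\chi_{\sigma_\nu}^{-1}=\prod_i\big(1+\xi_i^+a_i^\dagger+\xi_i^-a_i-\xi_i^+\xi_i^-(a_i^\dagger a_i-\nu_i)\big)=\sum_{I,J}\xi_I^+\xi_J^-W_{IJ}.$$
Then $\operatorname{Tr}([\Omega]_\nu W_{IJ})=\Omega_{IJ}$. The $W_{IJ}$ form an orthogonal basis for the inner product $\operatorname{Tr}\sigma_\nu XY^\dagger$, with squared norms $\nu_I(1-\nu)_J$. In degree $2m$, these are at least $4^{-2m}\nu_I$. Expand $H$ in this basis and apply Cauchy–Schwarz. For $\operatorname{Tr}\sigma_\nu Y^\dagger X$, the roles of $I$ and $J$ are exchanged.

(b) Multiplying a characteristic function by $\xi_i^+\xi_i^-$ discards mode $i$ and replaces it by $|0\rangle\langle0|-|1\rangle\langle1|$. This is the diagonal case of the derivative formula in Ref. [1], and it at most doubles the trace norm. Put $w=\nu+t\le3/4$. Since $\chi_{\sigma_\nu}=\chi_{\sigma_w}\prod_i(1+t\xi_i^+\xi_i^-)$,
$$\|[\Omega_+\Omega_-]_\nu\|_1\le(1+2t)^{n'}\|[\Omega_+\Omega_-]_w\|_1\le e^{m/2}\|[\Omega_+\Omega_-]_w\|_1 .$$
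A balanced beam splitter followed by a partial trace is a channel mapping $[\Omega_+]_w\otimes[\Omega_-]_w$ to $2^{-m}[\Omega_+\Omega_-]_w$. Bound the trace norm of each tensor factor by (a), and use $2\cdot4\cdot\sqrt e<14$. ∎

## B. Norm inequalities for fermionic moments

### 1. Normal-ordered polynomials

**Lemma 2 (Number-operator bounds).** *Let $T=\sum_{|I|=p,|J|=q}T_{IJ}a_I^\dagger a_J$ involve only the modes in a set $A$, with number operator $\hat N_A$. Put $d=p+q$, $l=\lfloor d/2\rfloor$ and $|T|^2=\sum|T_{IJ}|^2$.*

*(a) If $d$ is even and $x>0$, then $T^\dagger T\le|T|^2x^{-d}(1+x^2)^{\hat N_A+d/2}$.*

*(b) For every $d$, $T^\dagger T\le4^d|T|^2(\hat N_A+d)^l/l!$.*

*Proof.* We may take $A$ to be all modes. Since $T^\dagger T$ commutes with $\hat N_A$, it suffices to consider one particle number $k$.

(a) Introduce a second copy with modes $a_i'$. Write $O_{IJ}=a_I^\dagger a_J$, and let $O'_{IJ}$ be its counterpart on that copy. Then
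$$\prod_i\big(1+xa_i^\dagger a_i'+xa_ia_i'^\dagger+x^2a_i^\dagger a_ia_i'^\dagger a_i'\big)=\sum_{I,J}x^{|I|+|J|}O_{IJ}O_{IJ}'^\dagger .\tag{S2}$$
No signs arise, because each single-mode term $OO'^\dagger$ is even.

The $i$-th factor on the left acts as $1$ on the empty state. It acts as $\sqrt{1+x^2}$ times a rotation on one particle, and as $1+x^2$ on two. Thus (S2) is a unitary times $(1+x^2)^{\hat N_{\rm tot}/2}$.

Take unit vectors $\Psi,\Psi'$ with $k$ and $k'=k+p-q$ particles. In the matrix element of (S2) between $\Psi'\otimes\Psi$ and $\Psi\otimes\Psi'$, only even $O_{IJ}$ contribute. Hence
$$\sum_{I,J}x^{|I|+|J|}|\langle\Psi',O_{IJ}\Psi\rangle|^2\le(1+x^2)^{(k+k')/2}.$$
Cauchy–Schwarz and $(k+k')/2\le k+d/2$ give (a).

(b) The case $d=0$ is trivial. For even $d>0$, choosing $x^2=l/(k+d)$ in (a) gives the bound $|T|^2e^l(k+d)^l/l!$.

For odd $d$, list the creation and annihilation operators as $c_\mu$, so that $\{c_\mu,c_{\mu'}^\dagger\}=\delta_{\mu\mu'}$. Write $E(\xi)=\sum_R\xi_Re_R$, where the $e_R$ are the normal-ordered monomials up to sign. Define $\partial_S$ by $\xi_SE(\xi)=\sum_R\xi_R\,\partial_Se_R$. Thus $\partial_Se_R=\pm e_{R\setminus S}$ if $S\subseteq R$, and it vanishes otherwise.

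For a second family of generators $\zeta$, the Baker–Campbell–Hausdorff formula gives
$$E(\xi)E(\zeta)^\dagger=e^{\sum_\mu\xi_\mu\bar\zeta_\mu}E(\zeta)^\dagger E(\xi)=\sum_S(-1)^{|S|}\big(\zeta_SE(\zeta)\big)^\dagger\,\xi_SE(\xi).$$
Comparing terms of degree $d$ in each family yields $TT^\dagger=\sum_S(-1)^{d+|S|}(\partial_ST)^\dagger\partial_ST$. For odd $d$, it follows that
$$T^\dagger T\le T^\dagger T+TT^\dagger\le\sum_{|S|\text{ odd}}(\partial_ST)^\dagger\partial_ST .$$
Each polynomial on the right has even degree at most $2l$, and $\sum_S|\partial_ST|^2=2^d|T|^2$. Apply the even case, noting that $(k+d)^{l'}/l'!$ increases for $l'\le l$ and that $2^de^l\le4^d$. ∎

### 2. Deviations from Wick's theorem

Let $\rho$ satisfy Eq. (2) with all $\nu_i>0$. Since $\rho$ and $\sigma_\nu$ have the same second moments,
$$\chi_\rho=\Big(1+\sum_{m\ge2}\omega_m\Big)\chi_{\sigma_\nu},\qquad\deg\omega_m=2m.\tag{S3}$$

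**Lemma 3 (Weighted moment bound).** *Let $m\ge2$, $0<t\le1/4$ and $w=\nu+t$. There is a decomposition $\omega_m=\omega_m^++\omega_m^-$ into polynomials of degree $2m$ such that*
$$\|\omega_m^\pm\|_{\pm,w}^2\le\frac{(Cn)^m}{m!}\,t^{2-m}.$$
*For $m=2$, this also holds at $t=0$, with $t^0=1$.*

*Proof.* Put $\mu_{IJ}=\operatorname{Tr}(\rho a_I^\dagger a_J)$ and
$$Q_m=\sum_{|I|+|J|=2m}\frac{|\mu_{IJ}|^2}{\max\{w_I,w_J\}}.$$
We have $Q_0=1$ and $Q_1\le n$. We first show that $Q_m\le(Cn)^mt^{2-m}/m!$ for $2\le m\le n$. The terms with $m>n$ vanish.

Fix $p,q\ge1$ with $p+q=2m$. Let $T$ be a polynomial on the modes $A$ with $p-1$ creation operators, $q$ annihilation operators and $|T|=1$. It vanishes on the sector $\hat N_A=0$. Lemma 2(b) therefore gives $T^\dagger T\le C^mn^{m-2}\hat N_A/m!$. Also, $|\langle a_i^\dagger T\rangle|^2\le\nu_i\langle T^\dagger T\rangle$. Maximizing over $T$ yields
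$$\sum_{\substack{I,J\subseteq A,\ i\in I\\|I|=p,\ |J|=q}}|\mu_{IJ}|^2\le\nu_i\,\frac{C^mn^{m-2}}{m!}\sum_{j\in A}\nu_j .\tag{S4}$$
Since $|\mu_{IJ}|=|\mu_{JI}|$, three cases cover the terms of $Q_m$.

*Case $p=0$.* The denominator is $1$. Lemma 2(b) and $|\langle T\rangle|^2\le\langle T^\dagger T\rangle$ bound the sum by $(Cn)^m/m!$.

*Case $1\le p<q$.* Here $p\le m-1$, so $w_I\ge\nu_it^{m-2}$ for each $i\in I$. Apply (S4) with $A=[n]$ and sum over $i$.

*Case $p=q=m$.* At the cost of a factor $2$, assume that the largest occupation on $I\cup J$ is attained in $I$. Suppose that it lies in $(2^{-s-1},2^{-s}]$. Then $I,J\subseteq A_s:=\{j:\nu_j\le2^{-s}\}$. Any other index $i\in I$ gives $w_I\ge2^{-s-1}\nu_it^{m-2}$. By (S4), these terms contribute at most
$$\frac{C^mn^{m-1}t^{2-m}}{m!}\sum_{s\ge1}2^s\sum_{j\in A_s}\nu_j .$$
The double sum equals $\sum_j\nu_j\sum_{s\ge1:\,2^s\le1/\nu_j}2^s\le2n$. This proves the bound on $Q_m$.

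The coefficients of $\omega_m$ are $\omega_{IJ}=\sum_{S\subseteq I\cap J}\pm\nu_S\,\mu_{I\setminus S,J\setminus S}$. There are at most $2^m$ terms, and $\nu_S^2/w_S\le1$. Cauchy–Schwarz gives
$$\sum_{|I|+|J|=2m}\frac{|\omega_{IJ}|^2}{\max\{w_I,w_J\}}\le2^m\sum_{s=0}^m\frac{n^s}{s!}Q_{m-s}\le\frac{(Cn)^m}{m!}t^{2-m}.$$
Assign the monomials with $w_I\ge w_J$ to $\omega_m^+$ and the others to $\omega_m^-$. ∎

### 3. Products of even polynomials

**Lemma 4 (Product inequality).** *Let $f_1,\dots,f_j$ be polynomials in $2n$ Grassmann generators, of degrees $2m_1,\dots,2m_j>0$. If $u_\alpha\in\mathbb R^M$ satisfy $\sum_\alpha u_\alpha u_\alpha^T\le L\,I$, then*
$$\Big|\prod_\alpha f_\alpha(u_\alpha\cdot\xi)\Big|^2\le\prod_\alpha\big(4L|u_\alpha|^2\big)^{m_\alpha}|f_\alpha|^2 .$$

*Proof.* We may assume that all $u_\alpha\ne0$. For a positive definite real $M\times M$ matrix $B$, give the span of the generators the inner product $I_{2n}\otimes B$. Let $|\cdot|_B$ be the induced norm on the exterior algebra.

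Fix $u\neq0$ and put $g=u^TBu$. For $0<s<1/g$, let
$$B'=(B^{-1}-suu^T)^{-1}=B+\frac{s}{1-sg}Buu^TB .$$
Passing from $B$ to $B'$ multiplies the squared length of $u$ by $(1-sg)^{-1}$. The orthogonal complement of $u$ and its inner product are unchanged.

Choose a $B$-orthonormal basis beginning with $u/\sqrt g$. Decompose any $\Omega$ as $\sum_k\Omega_k$ according to its degree in the generators $u\cdot\xi$. Then $|\Omega|_{B'}^2=\sum_k(1-sg)^{-k}|\Omega_k|_B^2$.

Regard the exterior algebra as a Fock space. If $f$ has degree $2m$, multiplication by $f(u\cdot\xi)$ is $g^m$ times a creation polynomial with coefficient norm $|f|$. Lemma 2(a), with $1+x^2=(1-sg)^{-1}$, gives
$$|f(u\cdot\xi)\,\Omega|_B^2\le(g/s)^m|f|^2\,|\Omega|_{B'}^2 .$$
Use this to remove the factors one at a time, starting from $B=I$ with $s=1/(2L)$. Every updated inverse is at least $I/2$. Thus $sg<1$ and $g\le2|u_\alpha|^2$ at each step. ∎

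## C. Analysis of the protocols

### 1. Averaging over the network

We use two known results.

First, the singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$ [21].

Second, for $N\ge2m-1$ the orthogonal Weingarten formula [22] reads
$$\mathbb E\prod_{l=1}^{2m}U_{\alpha_l\beta_l}=\sum_{\pi_0,\pi}\delta_{\pi_0}(\alpha)\,\delta_\pi(\beta)\operatorname{Wg}(\pi_0,\pi).$$
The sum is over pairings of $[2m]$, and $\delta_\pi$ forces paired indices to agree. Relabel the slots so that $\pi_0=\{1,2\}\cdots\{2m-1,2m\}$. Then [23,24]
$$\sum_\pi\operatorname{Wg}(\pi_0,\pi)\,\pi=\prod_{i=1}^m(N+J_{2i-1})^{-1}\pi_0,\tag{S5}$$
where $J_l=\sum_{l'<l}(l'\,l)$ is a sum of $l-1$ transpositions acting on pairings.

**Lemma 5 (Averaged products).** *Let $U$ be Haar distributed with $N\ge36M$, or let $M=1$ and $U=(1,\dots,1)^T/\sqrt N$. Let $f_1,\dots,f_j$ have degrees $2m_\alpha>0$, where $j\le N$, and put $m=\sum_\alpha m_\alpha$. Fix positive weights $w$ and a sign $s_\alpha$ for each factor. Let $d_\pm$ be the total degree of the factors with sign $\pm$.*

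*Then $\mathbb E\prod_{\alpha\le j}f_\alpha(u_\alpha\cdot\xi)$ is a sum or integral of products $\Omega_+\Omega_-$ with $\deg\Omega_\pm=d_\pm$, for which*
$$\sum\|\Omega_+\|_{+,w}\|\Omega_-\|_{-,w}\le\Big(\frac{C\sqrt{mM}}{N}\Big)^m\prod_\alpha\sqrt{m_\alpha!}\,\|f_\alpha\|_{s_\alpha,w}.\tag{S6}$$

*Proof.* The factors commute, so we group them by sign. When estimating either group, we rescale its generators and write its norm as $|\cdot|$.

*The deterministic network.* Apply Lemma 4 to each group, with $L=m/N$ and $|u_\alpha|^2=1/N$.

*The Haar network with $m>M$.* For each $U$, apply Lemma 4 to both groups with $L=\|\sum_{\alpha\le j}u_\alpha u_\alpha^T\|$. It remains to average
$$h(UU^T)=L^{m/2}\prod_\alpha|u_\alpha|^{m_\alpha}.$$
Here $L$ is the norm of a principal block of $UU^T$, and the $|u_\alpha|^2$ are diagonal entries. Hence $h$ is monotone on positive matrices and homogeneous of degree $m$.

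Write a standard Gaussian $N\times M$ matrix as $Y=U(Y^TY)^{1/2}$. The event $Y^TY\ge N/4$ is independent of $U$ and has probability at least $1/2$. Thus $\mathbb Eh(UU^T)\le2(4/N)^m\,\mathbb Eh(YY^T)$.

The first $j$ rows of $Y$ form a matrix $Y_{[j]}$ with $\mathbb E\|Y_{[j]}\|^{2m}\le(Cm)^m$, because $j,M\le m$. The rows $y_\alpha$ are independent and satisfy
$$\mathbb E|y_\alpha|^{2r}=M(M+2)\cdots(M+2r-2)\le(2M)^rr!.$$
Cauchy–Schwarz now proves (S6).

*The Haar network with $m\le M$.* Represent $f_\alpha$ by an antisymmetric tensor, whose Euclidean norm is $|f_\alpha|/\sqrt{(2m_\alpha)!}$. Let $F_\pm$ be the tensor product of these tensors within each group. For $F\in(\mathbb C^{2n})^{\otimes d}$ and $v\in(\mathbb R^M)^{\otimes d}$, set
$$F[v]=\sum_{\mu,\beta}F(\mu)v(\beta)\,\xi_{\mu_1\beta_1}\cdots\xi_{\mu_d\beta_d}.$$
If $v$ has nonnegative entries and $z$ is a standard complex Gaussian vector in $\mathbb C^M$, then
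$$|F[v]|^2=\sum_{\tau\in S_d}\operatorname{sgn}(\tau)\langle F,\tau F\rangle\langle v,\tau v\rangle\le\|F\|^2\sum_\tau\langle v,\tau v\rangle=\|F\|^2\,\mathbb E|\langle v,z^{\otimes d}\rangle|^2 .\tag{S7}$$

In the Weingarten formula, $\pi_0$ must pair slots within the same factor. There are $\prod(2m_\alpha-1)!!\le\prod\sqrt{(2m_\alpha)!}$ such pairings.

Suppose $\pi$ has $r$ pairs joining the two groups and $l_\pm$ pairs inside them, so that $l_++l_-+r=m$. Fixing the indices of the joining pairs gives $\delta_\pi=\sum_{\beta\in[M]^r}v_\beta^+\otimes v_\beta^-$, with nonnegative tensors $v^\pm_\beta$. The corresponding polynomial is $\sum_\beta F_+[v_\beta^+]F_-[v_\beta^-]$. For either group, with $l=l_\pm$,
$$\sum_\beta\mathbb E|\langle v_\beta^\pm,z^{\otimes d_\pm}\rangle|^2=\mathbb E\,|z^Tz|^{2l}|z|^{2r}=2^ll!\prod_{i=0}^{l-1}(M+2i)\prod_{i=0}^{r-1}(M+2l+i)\le(2m)^l(3M)^{l+r}.$$
Put $y=3M/(2m)\ge1$. Equation (S7) and Cauchy–Schwarz give
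$$\sum_\beta|F_+[v_\beta^+]|\,|F_-[v_\beta^-]|\le\|F_+\|\|F_-\|\,(6mM)^{m/2}\,y^{r/2}.$$
The pairing $\pi_0$ has $r=0$, and one transposition changes $r$ by at most $2$. Expanding each inverse in (S5) as a geometric series therefore gives
$$\sum_\pi|\operatorname{Wg}(\pi_0,\pi)|\,y^{r(\pi)/2}\le\prod_{i=1}^m\frac1{N-(2i-2)y}\le(N-3M)^{-m}.$$
Summing over $\pi_0$ bounds the left side of (S6) by $(6mM)^{m/2}(N-3M)^{-m}\prod_\alpha|f_\alpha|$. ∎

### 2. Proof of the upper bounds in Theorems 1 and 2

Put $\delta=nM/N$. We may assume that $\delta$ is below a small universal constant, since otherwise the claims are trivial. By continuity, we may also assume Eq. (2) with all $\nu_i>0$.

Let $\tau$ be the output of either protocol, and let $\sigma=G(\rho)^{\otimes M}$. Since $U^TU=I$, we have $\prod_\alpha\chi_{\sigma_\nu}(u_\alpha\cdot\xi)=\chi_\sigma$. The rows of $U$ are exchangeable, so (S1) and (S3) give $\tau=\sigma+\sum_{m=2}^{nM}\Delta_m$, where
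$$\Delta_m=\sum_{1\le j\le m/2}\binom Nj\sum_{\substack{m_1+\dots+m_j=m\\m_\alpha\ge2}}\Big[\mathbb E\prod_{\alpha=1}^j\omega_{m_\alpha}(u_\alpha\cdot\xi)\Big]_\nu .$$

*Higher-order terms.* Fix $m$ and set $t=m/(4nM)$. Split every $\omega_{m_\alpha}$ as in Lemma 3. By Lemmas 1(b), 3 and 5, each choice of signs contributes to the bracket a trace norm of at most
$$C^m\frac{(mM)^{m/2}}{N^m}\,n^{m/2}\,t^{\,j-m/2}\le C^m\frac{(nM)^{m-j}m^j}{N^m}.$$
There are at most $4^m$ choices of composition and signs. Also, $\binom Njm^j\le N^je^m$ and $j\le m/2$. Hence $\|\Delta_m\|_1\le C^m\delta^{\lceil m/2\rceil}$, and for small $\delta$,
$$\sum_{m\ge3}\|\Delta_m\|_1\le C\delta^2 .\tag{S8}$$

*The quartic term.* Lemma 3 at $t=0$ and Lemma 5 with $j=1$ give
$$\|\mathbb E\,\omega_2^\pm(u_1\cdot\xi)\|_{\pm,\nu}\le CnM/N^2.$$
By Lemma 1(a), every Hermitian $H$ then satisfies
$$|\operatorname{Tr}H\Delta_2|\le C\delta\sqrt{\operatorname{Tr}\sigma H^2}.\tag{S9}$$

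*The fidelity.* Since $\sigma$ has full rank, some projective measurement $\{\Pi_x\}$ preserves the fidelity between $\tau$ and $\sigma$ [25]. Call its outcome distributions $p$ and $q$, and set
$$H=\sum_x\frac{p_x-q_x}{p_x+q_x}\Pi_x,\qquad\eta=\operatorname{Tr}H(\tau-\sigma)=\sum_x\frac{(p_x-q_x)^2}{p_x+q_x}.$$
Then $\|H\|_\infty\le1$ and $\operatorname{Tr}\sigma H^2\le\eta$. Equations (S8) and (S9) give $\eta\le C\delta\sqrt\eta+C\delta^2$, so $\eta\le C\delta^2$. Finally,
$$1-\mathcal F(\tau,\sigma)\le\sum_x(\sqrt{p_x}-\sqrt{q_x})^2\le\eta\le C\delta^2 .\qquad∎$$

### 3. Tightness of Theorem 2

Take $\rho=\frac12(|0^n\rangle\langle0^n|+|1^n\rangle\langle1^n|)$, so that $G(\rho)=I/2^n$. Let $\bar y$ be the mean of $N$ independent uniform signs. By (S1), $\rho^{\boxplus N}=\mathbb E\,((I+\bar yZ)/2)^{\otimes n}$.

The observable $H=\operatorname{Re}\prod_j(I+\mathrm iZ_j/\sqrt n)$ has norm at most $\sqrt e$ and expectation $1$ in $G(\rho)$. Put $x=n/(2N)\le1/2$. Using $\mathbb E\bar y^{2r}\le(2r-1)!!\,N^{-r}$, we obtain
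$$1-\operatorname{Tr}H\rho^{\boxplus N}\ge\frac{n-1}{2N}-\sum_{r\ge2}\frac{x^r}{r!}\ge\frac x2-\frac{3x}{10}=\frac{n}{10N}.$$
Dividing by $\sqrt e<2$ completes the proof. ∎

## D. Lower bounds for arbitrary channels

Let $\Phi$ solve Problem 1 with $N$ copies and $\varepsilon\le1/300$. Padding inputs with empty modes and discarding outputs shows that $N^*$ is nondecreasing in $n$ and $M$. Theorem 3 follows from the next three bounds.

### 1. The bound $N\ge nM/2$

Compare the vacuum with $(1-p)|0^n\rangle\langle0^n|+p|1^n\rangle\langle1^n|$, where $p=1/(nM)$. Half the trace norm of the difference is at most $Np$ for the $N$-copy inputs. For the targets, it equals $1-(1-p)^{nM}\ge1-1/e$. Hence $Np\ge1-1/e-2\varepsilon\ge1/2$.

### 2. The bound $N\ge c\sqrt n/\varepsilon$

We may assume $M=1$ and $n=2h$. Put $\lambda=1/(100N)$ and
$$\rho_\pm=(1-\lambda)|0^n\rangle\langle0^n|+\lambda|\phi_\pm\rangle\langle\phi_\pm|,\qquad|\phi_\pm\rangle=\Big(\frac{|00\rangle\pm|11\rangle}{\sqrt2}\Big)^{\otimes h}.$$
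By Wick's theorem, $G(\rho_\pm)=g_\pm^{\otimes h}$, where
$$\langle00|g_\pm|11\rangle=\pm\lambda/2,\qquad\langle11|g_\pm|11\rangle=\lambda^2/2,\qquad\langle00|g_\pm|00\rangle\ge1-\lambda .$$
Let $|v\rangle$ be the uniform superposition of the $h$ states with exactly one filled pair. The first bound gives $h\lambda\le1/100$. Therefore
$$\langle0^n|G(\rho_+)-G(\rho_-)|v\rangle\ge0.99\,\lambda\sqrt h,\qquad\langle v|G(\rho_\pm)|v\rangle\le h\lambda^2 .$$

The outputs have the form $\tau_\pm=(1-p)\tau_0+p\tau'_\pm$. Here $p=1-(1-\lambda)^N\le1/100$, and $\tau_0$ is the output on the vacuum. Positivity gives $p|\langle0^n|\tau'_\pm|v\rangle|\le\sqrt{p\langle v|\tau_\pm|v\rangle}$. Together with Eq. (3), this yields
$$0.99\,\lambda\sqrt h-4\varepsilon\le|\langle0^n|\tau_+-\tau_-|v\rangle|\le\tfrac15\big(\lambda\sqrt h+\sqrt2\,\varepsilon\big).$$
Thus $\varepsilon\ge c\sqrt n/N$. This proves Theorem 3 for $M<4800$.

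### 3. The bound $N\ge cM\sqrt{n\min\{n,M\}}/\varepsilon$ for $M\ge4800$

**The inputs.** Put $s=\min\{n,\lfloor M/1600\rfloor\}\ge3$. Form $\lfloor n/s\rfloor$ groups of $s$ modes, leaving any remaining modes empty. On each group, independently apply a Haar-random element of $\mathrm{SO}(2s)$ to the vacuum. Let $\phi$ be the projector onto the resulting pure Gaussian state.

Let $e=\{i<j\}$ range over the pairs of modes within a group. Their number $D$ is at least $ns/6$. Define
$$\rho_\phi=(1-\lambda)|0^n\rangle\langle0^n|+\lambda\phi,\qquad\lambda=\min\Big\{\frac M{1600N},\frac1{2\sqrt D}\Big\}.$$
Write $B_e=a_ia_j$ and $b_e=\operatorname{Tr}\phi B_e$.

Within a group, each off-diagonal entry of $\Gamma(\phi)$ has second moment $1/(2s-1)$. The distribution is also invariant under flipping the signs of any two Majorana operators in that group. For $s\ge3$, these facts give
$$\mathbb E\operatorname{Tr}\phi B_e^\dagger B_e=\frac14,\qquad\mathbb E|b_e|^2=\frac1{4(2s-1)}.\tag{S10}$$

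**The test.** Set $\kappa=10^4$. On the $M$ outputs, define the $\phi$-dependent operators
$$A_e=\sum_{\beta=1}^MB_{e,\beta}-M\lambda b_e,\qquad K=\sum_eA_e^\dagger A_e,\qquad R=(K+\kappa M)^{-1},\qquad\Theta=KR .$$
Then $0\le\Theta\le I$ and $[A_e,A_e^\dagger]\le M$. In the target state, Wick's theorem gives
$$\langle A_e^\dagger A_e\rangle=M\big(\langle a_i^\dagger a_i\rangle\langle a_j^\dagger a_j\rangle-|\langle a_i^\dagger a_j\rangle|^2\big)\le M\lambda^2.$$
Since $\Theta\le K/(\kappa M)$, every $\phi$ satisfies
$$\operatorname{Tr}\Theta\,G(\rho_\phi)^{\otimes M}\le D\lambda^2/\kappa .\tag{S11}$$

Put $\tau_\phi=\Phi(\rho_\phi^{\otimes N})$ and $\theta=\mathbb E\operatorname{Tr}\Theta\tau_\phi$. We claim that
$$\theta\ge4D\lambda^2/\kappa .\tag{S12}$$
Because $4D\lambda^2\le1$, we may assume $\theta\le1/\kappa$ in proving this.

**Integration by parts.** Exponentials of complex quadratic operators preserve Gaussian vectors up to normalization. Hence each traceless quadratic operator $B$ on one group defines a complex vector field $V^B\phi=\phi(B-\operatorname{Tr}\phi B)$ on the compact manifold of states $\phi$.

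The divergence of $V^B$ at $\phi$ is linear in $B$ and invariant under the stabilizer $\mathrm U(s)$. Under that group, the traceless quadratic operators decompose as $\mathfrak{gl}(s)\oplus\Lambda^2\oplus\overline{\Lambda^2}$. This space has only one invariant linear functional up to scale. The divergence is therefore a multiple of $\operatorname{Tr}\phi B$, and by covariance the multiple does not depend on $\phi$.

For $V_e=V^{B_e^\dagger}$ and any smooth function $f$, it follows that
$$\mathbb E[V_ef]=(2s-2)\,\mathbb E[\bar b_ef].\tag{S13}$$
The constant is fixed by taking $f=b_e$ and using (S10).

Put $X_e=A_eR$ and apply (S13) to $f=\operatorname{Tr}\tau_\phi X_e$. Summing over $e$ gives
$$\mathcal I:=-\mathbb E\sum_e\operatorname{Tr}(\tau_\phi V_eX_e)=\mathbb E\sum_e\Big(\operatorname{Tr}[(V_e\tau_\phi)X_e]-(2s-2)\bar b_e\operatorname{Tr}\tau_\phi X_e\Big).\tag{S14}$$

**Upper bound on $|\mathcal I|$.** The input is a mixture of pure product states $\psi$, with weights independent of $\phi$. If $k$ counts the factors selected to be $\phi$, then $\mathbb Ek=N\lambda$.

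For each such state, $V_e\psi=\psi L_e$, where $L_e$ is the sum of $B_e^\dagger-\bar b_e$ over those $k$ factors. Thus $\operatorname{Tr}\psi L_eL_e^\dagger\le k$. Cauchy–Schwarz and the inequality $\Phi^*(X)^\dagger\Phi^*(X)\le\Phi^*(X^\dagger X)$ for the adjoint channel give
$$|\operatorname{Tr}[\Phi(V_e\psi)X_e]|^2\le k\operatorname{Tr}[\Phi(\psi)X_e^\dagger X_e].$$
Moreover, $\sum_eX_e^\dagger X_e=RKR\le\Theta/(\kappa M)$, and (S10) gives $(2s-2)^2\,\mathbb E|b_e|^2\le s$. Applying Cauchy–Schwarz to the right side of (S14), we obtain
$$|\mathcal I|\le\big(\sqrt{N\lambda}+\sqrt s\big)\sqrt{\frac{D\theta}{\kappa M}}\le\frac1{20}\sqrt{\frac{D\theta}\kappa}.\tag{S15}$$

**Lower bound on $|\mathcal I|$.** Let $S_{ee'}=V_eb_{e'}$ and $S'_{ee'}=V_e\bar b_{e'}$. By Wick's theorem, these matrices are, up to sign, compressions of the second exterior powers of $(\operatorname{Tr}\phi a_i^\dagger a_j)_{ij}$ and $(\operatorname{Tr}\phi a_i^\dagger a_j^\dagger)_{ij}$. Both therefore have operator norm at most $1$. Also, $0\le\operatorname{tr}S\le D$, and (S10) gives $\mathbb E\operatorname{tr}S\ge D/5$.

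Using $V_eR=-R(V_eK)R$, we find
$$-\sum_eV_eX_e=M\lambda\Big((\operatorname{tr}S)R-\sum_{e,e'}A_eR\big(S_{ee'}A_{e'}^\dagger+S'_{ee'}A_{e'}\big)R\Big).$$
Since $R=(I-\Theta)/(\kappa M)$, the first term in parentheses has average expectation at least $D(1/5-\theta)/(\kappa M)$.

For the second term, each $A_eRA_e^\dagger\le I$, because $A_e^\dagger A_e\le K$. The operator row $(A_eR)_e$ thus has norm at most $\sqrt{D/(\kappa M)}$. The operator columns $(A_eR)_e$ and $(A_e^\dagger R)_e$ satisfy
$$\sum_eRA_e^\dagger A_eR\le\frac\Theta{\kappa M},\qquad\sum_eRA_eA_e^\dagger R\le\frac\Theta{\kappa M}+\frac D{\kappa^2M}.$$
Since $\theta\le1/\kappa$, Cauchy–Schwarz bounds the modulus of the average expectation of the second term by
$$\sqrt{\frac D{\kappa M}}\,(1+\sqrt2)\sqrt{\frac D{\kappa^2M}}\le\frac{0.03\,D}{\kappa M}.$$
Consequently $|\mathcal I|\ge\lambda D/(10\kappa)$. Comparing this with (S15) proves (S12).

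**Conclusion.** By (S11), (S12) and Eq. (3), some $\phi$ forces
$$\sqrt2\,\varepsilon\ge\lambda\sqrt{D/\kappa}=\frac1{100}\min\Big\{\frac{M\sqrt D}{1600N},\frac12\Big\}.$$
For $\varepsilon\le1/300$, the minimum cannot equal $1/2$. Thus $N\ge cM\sqrt D/\varepsilon$. Since $D\ge ns/6\ge c\,n\min\{n,M\}$, this completes the proof of Theorem 3. ∎
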